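\documentclass{svjour3}
\smartqed
\usepackage{amssymb,mathtools,mathrsfs,stmaryrd}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Av}{\mathcal{P}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\step}[1]{\smallskip\noindent\framebox{Step #1.}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Guaranteed maximum--norm error bounds for an optimal control problem on arbitrary meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
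We construct a max-norm a posteriori error estimator for a control-constrained, linear--quadratic optimal control problem for the Poisson equation. The domain is a Lipschitz polytope in two or three dimensions and the data are square integrable. The estimator bounds the error from above without unknown constants, and from below up to a factor that depends only on the domain and the control cost. Both bounds hold for every bounded approximation, hence on arbitrary meshes and for every polynomial degree. They contain no logarithm and no data oscillation. The estimator is explicit but not local: it consists of suprema of Newtonian potentials evaluated at finitely many mirror images of a point. Nonlocality is necessary. For the Poisson equation on a family of meshes of right triangles, the product of the reliability and local efficiency constants of every local estimator grows at least linearly with the aspect ratio.
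\keywords{Optimal control \and A posteriori error analysis \and Maximum--norm \and Guaranteed bounds \and Anisotropic meshes}
\subclass{49M25 \and 65N15 \and 65N30 \and 65N50}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded, connected, open Lipschitz polytope. Fix $\fsf,\ysf_\Omega\in L^2(\Omega)$, $\lambda>0$ and real numbers $\asf\le\bsf$. We consider the problem
\begin{equation}\label{eq:min}
\min\ \frac12\|\ysf-\ysf_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|\usf\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
-\Delta\ysf=\fsf+\usf\ \text{ in }\Omega,\qquad \ysf=0\ \text{ on }\partial\Omega,\qquad \asf\le\usf\le\bsf\ \text{ a.e. in }\Omega .
\end{equation}

Allendes, Ot\'arola, Rankin and Salgado \cite{AORS} analyzed a max-norm residual estimator for the piecewise linear approximation of \eqref{eq:min}--\eqref{eq:state}. Their result shares three limitations with the underlying theory for the Poisson equation \cite{Nochetto,DDP,DG}. The upper bound contains an unknown constant, it contains a logarithm of the mesh size, and the mesh must be shape regular. The last restriction matters here, because the kinks of the optimal control and the edge singularities of the state both call for flat elements.

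The logarithm cannot be dropped from the residual estimator \cite{DK}. On anisotropic triangulations, Kopteva obtained upper bounds in the maximum norm \cite{Kopteva15} and lower bounds in the energy norm \cite{Kopteva20}. Rigorous pointwise enclosures are available for $H^2$-regular problems \cite{Plum} and, by means of fundamental solutions, on polygons \cite{TIMO}. We know of no efficiency theorem for them.

We remove the three limitations at once. Our results are the following.
\begin{enumerate}
\item[(i)] A closed formula turns any bounded approximation of the solution of a Poisson problem into a function that satisfies the differential equation exactly. Its boundary values are bounded by a constant, depending only on $\Omega$, times the max-norm error of the approximation (Theorem~\ref{th:rec}).
\item[(ii)] For \eqref{eq:min}--\eqref{eq:state} this gives a guaranteed upper bound for the max-norm error of any bounded triple of state, adjoint state and control. It overestimates the error at most by a factor depending on $\Omega$ and $\lambda$ (Theorems~\ref{th:rel} and~\ref{th:eff}). The factor can be lowered to $1+\varepsilon$ by a number of explicit averaging steps that depends only on $\Omega$, $\lambda$ and $\varepsilon$ (Theorem~\ref{th:sharp}).
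\item[(iii)] No local estimator has such properties. On certain meshes of right triangles with aspect ratio $n$, every locally efficient local estimator for the Poisson equation loses a factor of order at least $n$, even without data oscillation (Theorem~\ref{th:neg}).
\end{enumerate}

Bounding the error of an exact solution by its boundary values is classical \cite{Collatz}. It is the max-norm counterpart of the Prager--Synge bound \cite{PS}, and Theorem~\ref{th:rec} plays the role of a robust flux equilibration \cite{BPS}. Our construction combines the method of images with a reflection of Whitney cubes, as in \cite{Jones}. The new point is that \emph{finitely many rigid motions} suffice, also at reentrant edges and vertices, and that this finiteness eliminates the logarithm.

The efficiency that we prove is global, and we assume that integrals and suprema are evaluated exactly. We give no operation count on general meshes. In the setting of \cite{AORS}, evaluation at the vertices suffices for a logarithm-free, though no longer guaranteed, bound (Proposition~\ref{pr:nodal}).

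\section{Notation}
\label{sec:notation}

We write $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. We set $\|w\|_2=|\Omega|^{-1/2}\|w\|_{L^2(\Omega)}$, so that $\|w\|_2\le\|w\|_\infty$, and $d_\Omega=\diam\Omega$. The constants in $\lesssim$ and $\approx$ depend only on $\Omega$, unless stated otherwise.

Let $\Gamma(x)=-(2\pi)^{-1}\log|x|$ if $d=2$ and $\Gamma(x)=(4\pi|x|)^{-1}$ if $d=3$. We write $\Gamma(t)$ for its value on the sphere of radius $t$. For $F\in L^2(\Omega)$, let $\Sol F\in H^1_0(\Omega)$ solve $-\Delta\Sol F=F$. This function is continuous on $\bar\Omega$ \cite{JK}, and
\[
\Sol F(x)=\int_\Omega G(x,z)F(z)\,dz,\qquad G(x,\cdot)=\Gamma(x-\cdot)-H_x,
\]
where $H_x\in H^1(\Omega)$ is harmonic with trace $\Gamma(x-\cdot)$. Since $0\le G(x,z)\le\Gamma(x-z)-\Gamma(d_\Omega)$, the number $\|G(x,\cdot)\|^2_{L^2(\Omega)}$ is at most $d_\Omega^2/(8\pi)$ if $d=2$ and $d_\Omega/(12\pi)$ if $d=3$. The isodiametric inequality then gives
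\begin{equation}\label{eq:mu}
\|\Sol F\|_\infty\le\mu\|F\|_2,\qquad \mu:=d_\Omega^2/5 .
\end{equation}

To describe the geometry we fix a conforming triangulation $\T_0$ of $\bar\Omega$, unrelated to any discretization. For $0\le k\le d-1$, let $\Sigma_k$ be the union of its closed $k$-dimensional subsimplices that lie in $\partial\Omega$. We put
\[
\delta_k=\dist(\cdot,\Sigma_k),\quad \delta_{-1}\equiv d_\Omega,\qquad \Sigma=\Sigma_{d-2},\quad r=\delta_{d-2},\quad \delta=\delta_{d-1}.
\]
Thus $\delta\le r$ are the distances to the boundary and to its corners ($d=2$) or edges ($d=3$).

Let $S\subset\partial\Omega$ be a $k$-dimensional subsimplex and $\xi\in S$. Every subsimplex that does not contain $S$ has distance $\gtrsim\dist(\xi,\partial S)$ from $\xi$ (distance $\gtrsim1$ if $k=0$). Within that distance, $\bar\Omega$ is the union of the tangent cones of the elements that contain $S$. Hence there are $\kappa\in(0,1)$ and open cones $C_S$, invariant under translations along $S$, such that
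\begin{equation}\label{eq:cone}
\Omega\cap B=(\xi+C_S)\cap B,\qquad B=B(\xi,\kappa\delta_{k-1}(\xi)).
\end{equation}
If $k=d-1$, then $C_S$ is a half-space. Since $\Omega$ is Lipschitz, there are $\alpha\in(0,1/2)$ and unit vectors $n_S\perp S$ with $B(n_S,2\alpha)\cap C_S=\emptyset$.

\section{Optimal control problem}
\label{sec:ocp}

Problem \eqref{eq:min}--\eqref{eq:state} has a unique solution, characterized by \cite{Troltzsch}
\begin{equation}\label{eq:opt}
\bar\ysf=\Sol(\fsf+\bar\usf),\qquad \bar\psf=\Sol(\bar\ysf-\ysf_\Omega),\qquad \bar\usf=\Pi(-\bar\psf/\lambda),
\end{equation}
where $\Pi(w)=\min\{\bsf,\max\{\asf,w\}\}$. We write $\bar Z=(\bar\ysf,\bar\psf,\bar\usf)$.

By an \emph{approximation} we mean any triple $Z=(\ysf_\T,\psf_\T,\usf_\T)\in L^\infty(\Omega)^3$. It may come from a conforming or discontinuous method of any degree, on any mesh, with an inexact solver. It need not satisfy the boundary conditions or the constraints. Its error is $\bar Z-Z=(e_\ysf,e_\psf,e_\usf)$, and we measure it by
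\[
\|\bar Z-Z\|_\Omega^2=\|e_\ysf\|_\infty^2+\|e_\psf\|_\infty^2+\|e_\usf\|_\infty^2 .
\]

\section{Reconstruction by mirror images}
\label{sec:rec}

\begin{definition}[mirror system]
A mirror system consists of finitely many isometries $Q_1,\dots,Q_N$ of $\R^d$, functions $\chi_j\in C^\infty(\R^d\setminus\Sigma)$ with values in $[0,1]$, and a constant $M\ge1$. For every $z\in\bar\Omega\setminus\Sigma$ we require that $\sum_j\chi_j(z)=1$ and that
\begin{gather}
|\nabla\chi_j(z)|\le\frac M{r(z)},\quad |D^2\chi_j(z)|\le\frac M{r(z)^2},\qquad \nabla\chi_j(z)=0\ \text{ if }\delta(z)<\frac{r(z)}M,\label{eq:M1}\\
|Q_jz-z|\le M\delta(z),\quad \dist(Q_jz,\Omega)\ge\frac{\delta(z)}M\qquad\text{if }z\in\supp\chi_j.\label{eq:M2}
\end{gather}
\end{definition}

Near the reentrant corner of an L-shaped domain, for instance, one can use the reflections in the two sides and the rotations by $3\pi/4$, $\pi$ and $5\pi/4$. The $\chi_j$ then depend only on the polar angle.

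\begin{lemma}[existence]\label{le:mirror}
Every Lipschitz polytope has a mirror system.
\end{lemma}
\begin{proof}
Set $\epsilon=\kappa/8$. We proceed in three steps.

\step{1} We find a finite set of isometries and a constant $M_0\ge1$ such that, for each $z\in\Omega$, one of the isometries satisfies the inequalities in \eqref{eq:M2} with $M_0$ in place of $M$.

The set contains one translation by a vector of length $2d_\Omega$. For each subsimplex $S\subset\partial\Omega$ it also contains finitely many isometries that fix $S$ pointwise. We choose them so that every unit vector orthogonal to $S$ is mapped into $B(n_S,\alpha)$ by the linear part of one of them. This is possible by compactness of the unit sphere.

If $\delta_k(z)\ge\epsilon\delta_{k-1}(z)$ for all $k\in\{0,\dots,d-1\}$, then $\delta(z)\ge\epsilon^dd_\Omega$ and the translation will do. Otherwise let $k$ be the largest index with $t:=\delta_k(z)<\epsilon\delta_{k-1}(z)$. Then $\delta(z)\le t\le\epsilon^{-d}\delta(z)$. A point $\xi\in\Sigma_k$ nearest to $z$ satisfies $\kappa\delta_{k-1}(\xi)\ge7t$. Hence $\xi$ lies in the relative interior of a $k$-dimensional subsimplex $S$, we have $z-\xi\perp S$, and \eqref{eq:cone} holds in $B(\xi,7t)$. One of the isometries $Q$ that fix $S$ maps $z$ into $B(\xi+tn_S,\alpha t)$. Therefore $\dist(Qz,\Omega)\ge\alpha t$ and $|Qz-z|\le2t$, and we may take $M_0=\max\{2\epsilon^{-d},\alpha^{-1}\}$.

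\step{2} Let $z_0\in\bar\Omega\setminus\Sigma$ satisfy $\delta(z_0)<\epsilon r(z_0)$, and let $\xi$ be a nearest boundary point. Then $\kappa r(\xi)\ge7\epsilon r(z_0)$. By \eqref{eq:cone}, $\Omega\cap B(\xi,7\epsilon r(z_0))$ is a half-ball. Its flat part misses $\Sigma$ and thus lies in a single facet $S$. Consequently, every $z\in\bar\Omega$ with $|z-z_0|\le\epsilon r(z_0)$ has a unique nearest boundary point, and this point lies in the relative interior of $S$. The reflection $Q$ in $S$ satisfies $|Qz-z|=2\delta(z)$ and $\dist(Qz,\Omega)=\delta(z)$.

\step{3} Let $\{\psi_i\}\subset C_c^\infty(\R^d\setminus\Sigma)$ be a nonnegative, locally finite Whitney partition of unity \cite[Sect.~1.4]{Hormander}. We take it so that $\sum_i|D^k\psi_i|\lesssim r^{-k}$ for $k=1,2$, and $\diam\supp\psi_i\le\epsilon r/(2M_0)$ on $\supp\psi_i$.

We assign an isometry to each $i$ for which $W_i=\bar\Omega\cap\supp\psi_i$ is not empty. If $W_i$ contains a point $z_0$ as in Step 2, we assign the reflection found there. Otherwise we pick any $z_0\in W_i$ and assign its isometry from Step 1. In that case $\diam W_i\le\delta(z_0)/(2M_0)$, so the inequalities in \eqref{eq:M2} hold on all of $W_i$ with the constant $4M_0$.

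Let $\chi_j$ be the sum of the $\psi_i$ to which $Q_j$ is assigned. If $\delta(z)<\epsilon r(z)$, then all sets $W_i$ that contain $z$ carry the reflection in the facet nearest to $z$. Hence $\chi_j(z)\in\{0,1\}$ is an extreme value of $\chi_j$, and $\nabla\chi_j(z)=0$. This proves \eqref{eq:M1} for $M$ large enough. \qed
\end{proof}

We fix one mirror system and regard it as part of the description of $\Omega$. For $x\in\bar\Omega$ we write $x^j=Q_j^{-1}x$, so that $\Gamma(x^j-z)=\Gamma(x-Q_jz)$. For $z\in\Omega$ we define
\begin{align*}
g(x,z)&=\Gamma(x-z)-\sum_j\chi_j(z)\,\Gamma(x^j-z),\\
\rho(x,z)&=-\sum_j\big(2\nabla\chi_j(z)\cdot\nabla_z+\Delta\chi_j(z)\big)\Gamma(x^j-z),
\end{align*}
where the sums run over the indices with $z\in\supp\chi_j$. For $F\in L^2(\Omega)$ and $v\in L^\infty(\Omega)$, the \emph{reconstruction} is
\begin{equation}\label{eq:rec}
\Rec(F,v)(x)=\int_\Omega g(x,z)F(z)\,dz+\int_\Omega\rho(x,z)v(z)\,dz,\qquad x\in\bar\Omega\setminus\Sigma .
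\end{equation}
Its evaluation requires neither derivatives of $v$ nor the solution of an equation.

\begin{lemma}[kernel bounds]\label{le:kernel}
We have
\begin{equation}\label{eq:kernel}
|\rho(x,z)|\lesssim\frac{(|x-z|+r(z))^{1-d}}{r(z)},\qquad K:=\sup_{x\in\bar\Omega}\int_\Omega|\rho(x,z)|\,dz<\infty .
\end{equation}
\end{lemma}
\begin{proof}
Write $r=r(z)$ and $s=|x-z|+r$. By \eqref{eq:M1} we may assume that $\delta(z)\ge r/M$. If $z\in\supp\chi_j$, then \eqref{eq:M2} gives $|x-Q_jz|\ge r/M^2$ and $|Q_jz-z|\le Mr$. Hence
\[
|x^j-z|=|x-Q_jz|\approx s .
\]
Fix one such index $i$. The derivatives of $\sum_j\chi_j$ vanish, so in the definition of $\rho$ we may replace $\Gamma(x^j-z)$ by $\gamma_{ij}=\Gamma(x^j-z)-\Gamma(x^i-z)$.

Let $t_{ij}=|x^i-x^j|$. This number does not depend on $z$, and $t_{ij}\lesssim s$. The distances $|x^j-z|$ and $|x^i-z|$ differ by at most $t_{ij}$, and also by at most $|Q_jz-Q_iz|\le2Mr$. Therefore
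\[
|\gamma_{ij}|\lesssim\min\{t_{ij},r\}\,s^{1-d},\qquad |\nabla_z\gamma_{ij}|\lesssim t_{ij}\,s^{-d}.
\]
Together with \eqref{eq:M1}, this proves the first estimate. Since $\min\{t_{ij},r\}\le(t_{ij}r)^{1/2}\lesssim s$, it also gives
\[
|\rho(x,z)|\lesssim\sum_{i,j}t_{ij}^{1/2}\,r^{-3/2}s^{1-d}\,\mathbf 1_{\{s\ge ct_{ij}\}}
\]
for some $c>0$.

The set $\Sigma$ lies in finitely many affine subspaces of codimension two. Thus the integral of $r^{-3/2}$ over any ball of radius $R$ is $\lesssim R^{d-3/2}$. Splitting into the sets where $2^kct\le s<2^{k+1}ct$, we find for every $t>0$ that
\begin{equation}\label{eq:dyadic}
\int_{\{s\ge ct\}}t^{1/2}r^{-3/2}s^{1-d}\,dz\lesssim\sum_{k\ge0}2^{-k/2}.
\end{equation}
There are only $N^2$ pairs $(i,j)$, so $K<\infty$. \qed
\end{proof}

\begin{theorem}[reconstruction]\label{th:rec}
Let $F\in L^2(\Omega)$, $v\in L^\infty(\Omega)$ and $\tilde v=\Rec(F,v)$. Then $\tilde v$ is bounded and continuous on $\bar\Omega\setminus\Sigma$, it satisfies $-\Delta\tilde v=F$ in $\Omega$, and
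\begin{equation}\label{eq:exact}
\|\Sol F-\tilde v\|_\infty=\|\tilde v\|_{L^\infty(\partial\Omega)}\le K\|\Sol F-v\|_\infty .
\end{equation}
Consequently, $\E(F,v):=\|\tilde v-v\|_\infty+\|\tilde v\|_{L^\infty(\partial\Omega)}$ satisfies
\begin{equation}\label{eq:twosided}
\|\Sol F-v\|_\infty\le\E(F,v)\le(1+2K)\|\Sol F-v\|_\infty .
\end{equation}
\end{theorem}
\begin{proof}
Let $y=\Sol F$ and $e=y-v$. We proceed in three steps.

\step{1} We prove that
\begin{equation}\label{eq:identity}
y(x)-\tilde v(x)=\int_\Omega\rho(x,z)e(z)\,dz=:w(x),\qquad x\in\Omega .
\end{equation}
Fix $x\in\Omega$ and let $h_x=\sum_j\chi_j\Gamma(x^j-\cdot)$. If $z\in\bar\Omega\cap\supp\chi_j\setminus\Sigma$, then $Q_jz\notin\Omega$, so that $|x^j-z|\ge\delta(x)$. Thus $h_x$ is smooth and bounded on $\bar\Omega\setminus\Sigma$, and $-\Delta h_x=\rho(x,\cdot)$ in $\Omega$.

The gradient of $h_x$ is bounded as well. Indeed, the terms that contain $\nabla\chi_j$ can be written as $\sum_j\gamma_{ij}\nabla\chi_j$, and $|\gamma_{ij}|\lesssim r\,\delta(x)^{1-d}$. On the boundary, \eqref{eq:M2} gives $Q_jz=z$ for $z\in\supp\chi_j$. Hence $h_x$ has trace $\Gamma(x-\cdot)$, and
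\[
g(x,\cdot)-G(x,\cdot)=H_x-h_x\in H^1_0(\Omega).
\]
By \eqref{eq:kernel}, $\rho(x,\cdot)\in L^{3/2}(\Omega)$, so the equation for $h_x$ can be tested with $y$. We obtain
\[
\int_\Omega g(x,z)F(z)\,dz-y(x)=(\nabla y,\nabla(H_x-h_x))=-\int_\Omega\rho(x,z)y(z)\,dz,
\]
which is \eqref{eq:identity}.

\step{2} For each $z\in\Omega$, the function $\rho(\cdot,z)$ is harmonic in $\Omega$ and continuous on $\bar\Omega$. Since $|x-z|+r(z)\ge r(x)$, we have $|\rho(x,z)|\lesssim r(x)^{1-d}/r(z)$, and $1/r$ is integrable. By dominated convergence, $w$ is harmonic in $\Omega$ and continuous on $\bar\Omega\setminus\Sigma$. Moreover, $|w|\le K\|e\|_\infty$.

The same argument shows that the second integral in \eqref{eq:rec} is continuous on $\bar\Omega\setminus\Sigma$. The first one is continuous because $\Gamma\in L^2_{\rm loc}(\R^d)$. Hence \eqref{eq:identity} extends to $\partial\Omega\setminus\Sigma$, where it reads $w=-\tilde v$.

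\step{3} Let $\beta=\sup_{\partial\Omega\setminus\Sigma}|w|$. Define $\Lambda=\sum_A\log(2d_\Omega/\dist(\cdot,A))$, where $A$ runs over the affine hulls of the $(d-2)$-dimensional simplices of $\Sigma$. This function is superharmonic and nonnegative in $\Omega$, and it tends to infinity at $\Sigma$. For $t>0$ the maximum principle gives $\pm w-t\Lambda\le\beta$ in $\Omega$. Letting $t\downarrow0$, we conclude that $\|w\|_\infty=\beta$. This proves \eqref{eq:exact}, and \eqref{eq:twosided} follows from the triangle inequality. \qed
\end{proof}

\section{A posteriori error analysis: reliability}
\label{sec:rel}

For an approximation $Z$ we define the estimators
\[
\E_\ysf=\E(\fsf+\usf_\T,\ysf_\T),\qquad \E_\psf=\E(\ysf_\T-\ysf_\Omega,\psf_\T),\qquad \E_\usf=\|\Pi(-\psf_\T/\lambda)-\usf_\T\|_\infty .
\]
The last one is the control estimator of \cite{AORS}. With $\mu=d_\Omega^2/5$ we set
\begin{gather*}
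\B_\ysf=\Big(1+\frac{\mu}{2\sqrt\lambda}\Big)(\E_\ysf+\mu\E_\usf)+\frac\mu\lambda\E_\psf,\qquad \B_\psf=\E_\psf+\mu\B_\ysf,\\
\B_\usf=\E_\usf+\lambda^{-1}\B_\psf,\qquad \B(Z)=(\B_\ysf^2+\B_\psf^2+\B_\usf^2)^{1/2}.
\end{gather*}

\begin{theorem}[guaranteed reliability]\label{th:rel}
Every $Z\in L^\infty(\Omega)^3$ satisfies
\[
\|e_\ysf\|_\infty\le\B_\ysf,\qquad \|e_\psf\|_\infty\le\B_\psf,\qquad \|e_\usf\|_\infty\le\B_\usf .
\]
In particular, $\|\bar Z-Z\|_\Omega\le\B(Z)$.
\end{theorem}
\begin{proof}
We follow the monotonicity argument of \cite{KRS,AORS} and keep track of the constants.

\step{1} Let $\Theta_\ysf=\Sol(\fsf+\usf_\T)-\ysf_\T$ and $\Theta_\psf=\Sol(\ysf_\T-\ysf_\Omega)-\psf_\T$. Theorem~\ref{th:rec} gives $\|\Theta_\ysf\|_\infty\le\E_\ysf$ and $\|\Theta_\psf\|_\infty\le\E_\psf$. By \eqref{eq:opt},
\begin{equation}\label{eq:erreq}
e_\ysf=\Sol e_\usf+\Theta_\ysf,\qquad e_\psf=\Sol e_\ysf+\Theta_\psf .
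\end{equation}
Put $\tilde\usf=\Pi(-\psf_\T/\lambda)$ and $w=\bar\usf-\tilde\usf$. Then $e_\ysf=\Sol w+\Theta$, where $\Theta=\Sol(\tilde\usf-\usf_\T)+\Theta_\ysf$ satisfies $\|\Theta\|_\infty\le\E_\ysf+\mu\E_\usf$.

\step{2} The projection formulas for $\bar\usf$ and $\tilde\usf$ give $(\bar\psf+\lambda\bar\usf,w)\le0\le(\psf_\T+\lambda\tilde\usf,w)$. Since $\Sol$ is self-adjoint,
\[
\lambda(w,w)\le-(e_\psf,w)=-(\Sol w+\Theta,\Sol w)-(\Theta_\psf,w)\le\tfrac14(\Theta,\Theta)-(\Theta_\psf,w).
\]
Thus $\lambda\|w\|_2^2\le\frac14\|\Theta\|_\infty^2+\E_\psf\|w\|_2$, and so
\[
\|w\|_2\le\frac{\|\Theta\|_\infty}{2\sqrt\lambda}+\frac{\E_\psf}{\lambda}.
\]

\step{3} By \eqref{eq:mu}, $\|e_\ysf\|_\infty\le\mu\|w\|_2+\|\Theta\|_\infty\le\B_\ysf$. The bound for $e_\psf$ follows from \eqref{eq:erreq}. The bound for $e_\usf$ follows from the pointwise inequality $|w|\le|e_\psf|/\lambda$. \qed
\end{proof}

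Since no constant is hidden, the theorem also certifies parts of the active sets. For example, $\bar\usf=\asf$ almost everywhere in $\{\psf_\T\ge\B_\psf-\lambda\asf\}$.

\section{A posteriori error analysis: efficiency}
\label{sec:eff}

\begin{theorem}[global efficiency]\label{th:eff}
Every $Z\in L^\infty(\Omega)^3$ satisfies
\begin{gather*}
\E_\ysf\le(1+2K)(\|e_\ysf\|_\infty+\mu\|e_\usf\|_\infty),\qquad \E_\psf\le(1+2K)(\|e_\psf\|_\infty+\mu\|e_\ysf\|_\infty),\\
\E_\usf\le\|e_\usf\|_\infty+\lambda^{-1}\|e_\psf\|_\infty .
\end{gather*}
In particular, $\B(Z)\le C\|\bar Z-Z\|_\Omega$ with $C$ depending only on $\Omega$ and $\lambda$.
\end{theorem}
\begin{proof}
The first two estimates follow from \eqref{eq:twosided}, \eqref{eq:erreq} and \eqref{eq:mu}. The third follows from \eqref{eq:opt}, because $\Pi$ is nonexpansive. \qed
\end{proof}

\subsection{Arbitrarily sharp bounds}

The constant in Theorem~\ref{th:eff} can be brought as close to one as desired. We use a deterministic form of the walk on spheres and hemispheres \cite{Muller,ES}. The resulting formulas contain nested integrals, so this refinement is mainly of theoretical interest.

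Let $\epsilon=\kappa/8$ and $U=\{x\in\Omega:\delta(x)<\epsilon r(x)/3\}$. For $x\in\Omega\setminus U$ put $B_x=B(x,\delta(x))$. For $x\in U$ put $B_x=B(x,\epsilon r(x))$, and extend functions from $\Omega$ to $B_x$ by odd reflection in the nearest facet (see Step 2 of Lemma~\ref{le:mirror}). Let $\Av v(x)$ be the mean value of $v$ over $B_x$. An \emph{averaging step} is
\[
\mathcal M(F,v)(x)=\Av v(x)+\int_{B_x}\Big(\Gamma(x-z)-\frac1{|B_x|}\int_{B_x}\Gamma(z'-z)\,dz'\Big)F(z)\,dz .
\]
The mean value formula states that $\mathcal M(F,\Sol F)=\Sol F$. Hence the result $\mathcal M^l(F,v)$ of $l$ steps satisfies
\begin{equation}\label{eq:sweep}
\Sol F-\mathcal M^l(F,v)=\Av^l(\Sol F-v).
\end{equation}

\begin{lemma}[contraction]\label{le:contraction}
The norm of $\Av^l$ on $L^\infty(\Omega)$ tends to zero as $l\to\infty$.
\end{lemma}
\begin{proof}
For $x\in U$, the mirror image of $B_x\setminus\Omega$ lies in $B_x$. Thus $\Av$ is a positive operator, and $\Av1(x)$ is the fraction of $B_x$ occupied by a central slab of width $2\delta(x)$. This fraction is at most $\frac32\delta(x)/(\epsilon r(x))\le\frac12$. The functions $\pi_l=1-\Av^l1$ therefore increase with $l$ and satisfy
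\[
\pi_1\ge0,\qquad \pi_1\ge\tfrac12\ \text{ on }U,\qquad \pi_{l+1}=\pi_1+\Av\pi_l .
\]

Let $x\in\Omega$. Move from its nearest boundary point towards the barycenter of a facet containing that point. This gives $\xi\in\partial\Omega$ with $|\xi-x|\le2\delta(x)$ and $r(\xi)\gtrsim\delta(x)$. By \eqref{eq:cone}, $U$ contains a ball of radius $\gtrsim\delta(x)$ centered in $B(x,3\delta(x))$.

Since $\Omega$ is a Lipschitz domain, a Harnack chain joins $x$ to this ball. That is, there are $t\approx\delta(x)$ and points $x_0=x,x_1,\dots,x_L$, with $L\lesssim1$, such that
\[
|x_{i+1}-x_i|\le t,\qquad 4t\le\delta(x_i)\lesssim t,\qquad B(x_L,t)\subset U .
\]
If $z\in B(x_i,t)\setminus U$ and $i<L$, then $B(x_{i+1},t)$ lies in $B_z$ and occupies a fraction at least $c\in(0,1)$ of it. Backward induction on $i$ gives $\pi_{L-i+1}\ge c^{L-i}/2$ on $B(x_i,t)$. As $c$ and the bound on $L$ do not depend on $x$, some power of $\Av$ has norm less than one. \qed
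\end{proof}

Let $\tau=(\lambda+\mu^2)^{-1}$. For $l\in\mathbb N$ we define the inexact projected gradient step $\Phi(\ysf,\psf,\usf)=(\ysf^+,\psf^+,\usf^+)$ by
\[
\ysf^+=\mathcal M^l(\fsf+\usf,\ysf),\quad \psf^+=\mathcal M^l(\ysf^+-\ysf_\Omega,\psf),\quad \usf^+=\Pi\big(\usf-\tau(\lambda\usf+\psf^+)\big).
\]

\begin{theorem}[sharp two-sided bounds]\label{th:sharp}
There are $l\in\mathbb N$, $C>0$ and $\vartheta<1$, depending only on $\Omega$ and $\lambda$, with the following property. For all $Z\in L^\infty(\Omega)^3$ and $k\in\mathbb N$, the numbers $\B_k^\pm=\|\Phi^k(Z)-Z\|_\Omega\pm\B(\Phi^k(Z))$ satisfy
\[
\B_k^-\le\|\bar Z-Z\|_\Omega\le\B_k^+,\qquad \B_k^+-\B_k^-\le C\vartheta^k\|\bar Z-Z\|_\Omega .
\]
\end{theorem}
\begin{proof}
The enclosure follows from Theorem~\ref{th:rel}. By Theorem~\ref{th:eff}, it remains to show that $\|\bar Z-\Phi^k(Z)\|_\Omega\le C\vartheta^k\|\bar Z-Z\|_\Omega$.

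Put $\sigma=\tau\mu^2=1-\tau\lambda<1$. We have $\bar\usf=\Pi(\sigma\bar\usf-\tau\bar\psf)$. Together with \eqref{eq:sweep}, this shows that the errors after one step satisfy
\begin{gather*}
e_\ysf^+=\Sol e_\usf+\Av^l(e_\ysf-\Sol e_\usf),\qquad e_\psf^+=\Sol e_\ysf^++\Av^l(e_\psf-\Sol e_\ysf^+),\\
|e_\usf^+|\le|\sigma e_\usf-\tau e_\psf^+| .
\end{gather*}
By \eqref{eq:mu}, $0\le\tau\Sol^2\le\sigma$ as an operator on $L^2(\Omega)$, and $\tau\|\Sol^2e_\usf\|_\infty\le\sigma\|e_\usf\|_2$. Hence the vector $E=(\|e_\usf\|_2,\ \|e_\usf\|_\infty,\ \|e_\ysf\|_\infty+\|e_\psf\|_\infty)^{\top}$ satisfies, componentwise,
\[
E^+\le\left[\begin{pmatrix}\sigma&0&0\\ \sigma&\sigma&0\\ \mu+\mu^2&0&0\end{pmatrix}+C\|\Av^l\|\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}\right]E ,
\]
with $C=C(\mu,\lambda)$. By Lemma~\ref{le:contraction}, this nonnegative matrix has spectral radius less than one if $l$ is large enough. \qed
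\end{proof}

\subsection{Shape regular meshes}

For a conforming mesh $\T$, let $\V(\T)\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions. We set $h_T=\diam T$ and write $\llbracket\nabla v\cdot\nu\rrbracket$ for the jump of the normal derivative.

\begin{proposition}[evaluation at the vertices]\label{pr:nodal}
Let $F\in L^2(\Omega)$, let $v\in\V(\T)$ be the Galerkin approximation of $\Sol F$, and let $\tilde v=\Rec(F,v)$. Set
\[
\eta=\max_{T\in\T}\Big(h_T^{2-d/2}\|F\|_{L^2(T)}+h_T\|\llbracket\nabla v\cdot\nu\rrbracket\|_{L^\infty(\partial T\setminus\partial\Omega)}\Big).
\]
Then
\[
\|\Sol F-v\|_\infty\le\max_q|\tilde v(q)-v(q)|+C\eta,
\]
where $q$ runs over the interior vertices and $C$ depends only on $\Omega$ and the shape regularity of $\T$.
\end{proposition}
\begin{proof}
Let $e=\Sol F-v$. In this proof, constants may depend on the shape regularity. By \eqref{eq:exact} it suffices to show that $\|\tilde v\|_{L^\infty(\partial\Omega)}\lesssim\eta$ and that $\|e\|_\infty\le\max_q|e(q)|+C\eta$.

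\step{1} Let $\xi\in\partial\Omega\setminus\Sigma$. Then $g_\xi:=g(\xi,\cdot)=\sum_j\chi_j\gamma_j$ with $\gamma_j=\Gamma(\xi-\cdot)-\Gamma(\xi^j-\cdot)$. Put $t_j=|\xi-\xi^j|$ and $s=|\xi-z|\ge\delta(z)$. The terms with $t_j=0$ vanish. On $\Omega\cap\supp\chi_j$, \eqref{eq:M2} gives $|\xi^j-z|\approx s\gtrsim t_j$, and therefore
\[
|\gamma_j|\lesssim\min\{t_j,\delta\}s^{1-d},\qquad |\nabla\gamma_j|\lesssim t_js^{-d},\qquad |D^2\gamma_j|\lesssim t_js^{-d-1}.
\]
So $g_\xi$ is Lipschitz, vanishes on $\partial\Omega$, and satisfies $\Delta g_\xi=\rho(\xi,\cdot)$. Wherever a derivative of $\chi_j$ is nonzero we have $r\lesssim\delta\le s$. Thus
\[
|D^2g_\xi|\lesssim\sum_j\big(t_js^{-d-1}+t_j^{1/2}r^{-3/2}s^{1-d}\big)\mathbf 1_{\{s\ge ct_j\}},
\]
and $\|D^2g_\xi\|_{L^1(\Omega)}\lesssim1$ as in \eqref{eq:dyadic}.

Let $I$ be the Scott--Zhang operator \cite{SZ}. We use \eqref{eq:identity}, Galerkin orthogonality and the standard $W^{2,1}$ interpolation estimates in $L^2(T)$ and $L^1(\partial T)$ to obtain
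\[
|\tilde v(\xi)|=|(\nabla e,\nabla g_\xi)|=|(\nabla e,\nabla(g_\xi-Ig_\xi))|\lesssim\eta\|D^2g_\xi\|_{L^1(\Omega)}\lesssim\eta .
\]

\step{2} We may assume that $L:=\|e\|_\infty=e(x_0)>0$. Choose a vertex $q$ whose hat function satisfies $\phi_q(x_0)\ge1/(d+1)$. Let $\omega=\Omega\cap\{\phi_q>0\}$ and $h=\diam\omega$. Write $e=e_0+e_1$ on $\omega$, with $e_0\in H^1_0(\omega)$ and $e_1$ harmonic. The Green's function of $\omega$ is at most $\Gamma(x-z)-\Gamma(h)$, whence $|e_0|\lesssim\eta$. The function $w=L-e_1$ is thus nonnegative and harmonic, and $w(x_0)\lesssim\eta$.

On the segment from $q$ to $x_0$ we have $\phi_q\ge1/(d+1)$. Hence $\phi_q>0$ on $\bar\Omega\cap W$, where $W$ is the $ch$-neighborhood of this segment and $c$ is small.

If $q\in\Omega$, then $W\subset\omega$. Harnack's inequality gives $w(q)\lesssim\eta$, that is, $e(q)\ge L-C\eta$.

If $q\in\partial\Omega$, extend $\min\{w,L\}$ by $L$ outside $\Omega$. The extension is nonnegative and superharmonic in $W$. It equals $L$ on a fixed fraction of each ball centered at $q$ and contained in $W$. The mean value inequality along a chain of balls gives $L\lesssim w(x_0)\lesssim\eta$. \qed
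\end{proof}

The nodal term is at most $(1+K)\|\Sol F-v\|_\infty$, and $\eta$ is efficient up to oscillation \cite{AORS}. The proof of Theorem~\ref{th:rel} uses only upper bounds for $\Theta_\ysf$ and $\Theta_\psf$. Hence, once the nodal terms for the state and the adjoint state are added, the estimator of \cite{AORS} is reliable without a logarithm and remains globally efficient.

\section{An example on anisotropic meshes}
\label{sec:example}

We now show that the uniform bounds \eqref{eq:twosided} are out of reach for local indicators. Let $\Omega=(0,1)^2$, $H=1/n$ and $h=1/n^2$. We divide $\Omega$ into rectangles of width $H$ and height $h$, and cut all of them along parallel diagonals. The resulting mesh $\T_n$ consists of right triangles with aspect ratio $n$.

For $1\le m\le n/4$ and $T\in\T_n$, consider the axis-parallel square of side $2mH$ centered at the barycenter of $T$. Let $\omega_T$ be the union of the closed rectangles that meet this square. It contains of order $m^2n$ elements.

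For $F\in L^2(\Omega)$, let $v_F\in\V(\T_n)$ be the Galerkin approximation of $\Sol F$. A family of \emph{local indicators} assigns to each $T$ a number $\eta_T(F)$. It may depend in any way on $n$, $m$, $T$ and the restrictions of $F$ and $v_F$ to $\omega_T$, but on nothing else. We ask for reliability and efficiency only when there is no oscillation:
\begin{align}
\|\Sol F-v_F\|_\infty&\le C_{\rm rel}\max_T\eta_T(F)&&\text{if $F$ is affine on each element},\label{eq:Crel}\\
\eta_T(F)&\le C_{\rm eff}\|\Sol F-v_F\|_{L^\infty(\omega_T)}&&\text{if $F$ is affine on each element in $\omega_T$}.\label{eq:Ceff}
\end{align}

\begin{theorem}[failure of local estimators]\label{th:neg}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le m\le n/4$, all local indicators that satisfy \eqref{eq:Crel} and \eqref{eq:Ceff} have
\[
C_{\rm rel}C_{\rm eff}\ge c\,n/m^2 .
\]
\end{theorem}
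\begin{proof}
We construct a load whose error is of order at least $H$, but which cannot be distinguished on any $\omega_T$ from a load with local error $O(m^2H^2)$.

\step{1} Let $S$ be an interior vertical edge with midpoint $(s_1,s_2)$, and let $\phi,\phi'$ be the hat functions of its endpoints. Define
\[
b_S=\sign(x_1-s_1)\,\phi\phi',\qquad F=\sum_Ss_1s_2\,\partial_2b_S,\qquad F_0=\sum_Ss_1\,\partial_2b_S .
\]
The function $b_S$ is supported in the two triangles that share $S$. It jumps only across $S$ and vanishes on their other edges. Thus $F$ and $F_0$ are affine on each element, and $|\partial_2b_S|\lesssim1/h$. Integration of the barycentric coordinates gives
\begin{equation}\label{eq:moments}
\int_\Omega b_S=0,\qquad \int_\Omega(x_1-s_1)b_S=\frac{H^2h}{60}.
\end{equation}
If $w\in\V(\T_n)$, then $\partial_2w$ takes the same constant value on both triangles. Hence $(\partial_2b_S,w)=-(b_S,\partial_2w)=0$, and so $v_F=0$.

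\step{2} Let $w=\sin(\pi x_1)\sin(\pi x_2)$. Since $h=H^2$, on the support of $b_S$ we have
\[
\partial_2w(x)=\partial_2w(s_1,s_2)+(x_1-s_1)\,\partial_1\partial_2w(s_1,s_2)+O(H^2).
\]
There are fewer than $1/(Hh)$ edges $S$. By \eqref{eq:moments},
\begin{align*}
2\pi^2(\Sol F,w)=(F,w)&=-\frac H{60}\sum_SHh\,s_1s_2\,\partial_1\partial_2w(s_1,s_2)+O(H^2)\\
&=-\frac H{60}\int_\Omega x_1x_2\,\partial_1\partial_2w+O(H^2)=-\frac H{60}\int_\Omega w+O(H^2).
\end{align*}
Therefore $\|\Sol F-v_F\|_\infty\gtrsim H$ for $n\ge n_0$.

\step{3} The function $F_0$ is $h$-periodic in $x_2$ and has mean zero over each period, for almost every $x_1$. We extend it by zero in $x_1$ and regard it as a function on the cylinder $\R\times(\R/h\mathbb Z)$. On this cylinder consider the kernel
\[
k(x)=\sum_{l\ge1}\frac{e^{-2\pi l|x_1|/h}\cos(2\pi lx_2/h)}{2\pi l}=-\frac1{2\pi}\log\big|1-e^{2\pi(-|x_1|+ix_2)/h}\big| .
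\]
It inverts $-\Delta$ on the nonzero Fourier modes in $x_2$. It has a logarithmic singularity and decays exponentially, so that $\|k\|_{L^1}\lesssim h^2$ and $\|\nabla k\|_{L^1}\lesssim h$.

Hence $w_0=k*F_0$ satisfies $-\Delta w_0=F_0$, $|w_0|\lesssim h$ and $|\nabla w_0|\lesssim1$. Since $|F-x_2F_0|\lesssim1$, the function $w_1=x_2w_0$ satisfies
\begin{equation}\label{eq:corrector}
|w_1|\lesssim h,\qquad |F+\Delta w_1|=|F-x_2F_0+2\partial_2w_0|\lesssim1\qquad\text{in }\Omega .
\end{equation}

\step{4} Fix $T$. Let $W$ be the open rectangle obtained by enlarging $\omega_T$ by $H$ on each side, and let $y_T\in H^1_0(W\cap\Omega)$ solve $-\Delta y_T=F$. The maximum principle, applied to $y_T-w_1$, and \eqref{eq:corrector} give
\[
|y_T|\lesssim h+(\diam W)^2\lesssim m^2H^2 .
\]
Choose $\chi\in C_c^\infty(W)$ equal to one near $\omega_T$. Then $\chi y_T\in H^1_0(\Omega)$ and $\Delta(\chi y_T)\in L^2(\Omega)$.

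We claim that there is $\zeta\in C_c^\infty(\Omega\setminus\omega_T)$ with
\[
(\nabla(\chi y_T+\zeta),\nabla w)=0\qquad\forall w\in\V(\T_n).
\]
Since $\V(\T_n)$ is finite dimensional, it suffices to check that $(\nabla(\chi y_T),\nabla w)=0$ whenever $w\in\V(\T_n)$ is harmonic in $\Omega\setminus\omega_T$.

For $n\ge5$, both sides of $\omega_T$ are shorter than one. So $\Omega\setminus\omega_T$ is connected and borders on two perpendicular sides of $\Omega$. Being analytic and piecewise affine there, $w$ is affine on this set, and the boundary condition forces it to vanish there. Thus $w$ is supported in $\omega_T$, and $(\nabla(\chi y_T),\nabla w)=(F,w)=0$ by Step 1. This proves the claim.

\step{5} The load $F'=-\Delta(\chi y_T+\zeta)\in L^2(\Omega)$ coincides with $F$ on $\omega_T$, and $v_{F'}=0=v_F$. By locality and \eqref{eq:Ceff},
\[
\eta_T(F)=\eta_T(F')\le C_{\rm eff}\|y_T\|_{L^\infty(\omega_T)}\lesssim C_{\rm eff}\,m^2H^2 .
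\]
This holds for every $T$. Step 2 and \eqref{eq:Crel} now yield $H\lesssim C_{\rm rel}C_{\rm eff}\,m^2H^2$, which is the assertion. \qed
\end{proof}

The meshes $\T_n$ have no obtuse angles and $2n^3$ elements. For fixed $m$, every local estimator therefore loses at least a factor of order $(\#\T_n)^{1/3}$ on them. The effectivity index of $\E(F,v_F)$ lies between $1$ and $1+2K$ for all $n$ and all loads with nonzero error.

\end{document}
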